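\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vt}{\widetilde{\mathcal{V}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ed}{\mathbf{E}}

\title{The optimal worst-case decay rate of polyharmonic Lagrange functions on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

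\begin{abstract}
We study the Lagrange functions associated with an integer power $L^m$, $m\geq 2$, of the normalized Laplacian of a finite, connected, weighted graph. Let $Z$ be the best constant in the inequality $\norm{f}^2\leq Z\ip{L^mf}{f}$ for functions that vanish at the interpolation nodes. We prove exponential decay at the rate $c_mZ^{-\gamma_m}$ per edge, where $\gamma_m=(m^2-m+1)/(2m^2)$ and $c_m>0$ depends only on $m$. The exponent cannot be lowered, even among unweighted graphs of maximum degree three. For $m=2$ it equals $3/8$, while the general theory of sparse matrices gives $1/2$. As an application, we bound the error of local Lagrange functions.
\end{abstract}

\section{Introduction}

A basic task in data analysis is to extend a function, known at some vertices of a graph, to the remaining ones. Kernel methods for this task were developed in \cite{smola03,erb19} and variational splines in \cite{pesenson09}; see \cite{fwz26} for a recent application. The spline interpolant is a combination of Lagrange functions. Their decay determines how far the influence of a data value reaches, and how much of the graph is needed to compute a basis function.

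Our starting point is the decay theorem of Ward, Narcowich, and Ward \cite[Theorem 3.6]{wnw20}. They treat the square of the Laplacian, and they assume a local zeros lemma with a constant $C_0$. Adapting the bulk chasing argument of \cite{matveev92,hnw12}, they obtain exponential decay at the rate
\begin{equation}\label{eq:old_rate}
\frac{\log\left(1+1/(4C_0)\right)}{4h+3},
\end{equation}
where $h$ is the fill distance and we have taken all edges to have length one. Locally supported versions of these bases were then studied by Fuselier and Ward \cite{fw21}, under restrictions on the connections of the vertices that carry no data.

A better rate is available from linear algebra. For the power $L^m$, let $Z$ be the best constant in the global zeros lemma \eqref{eq:Z} below; when $m=2$, we have $Z\leq C_0$. A Lagrange function is found by inverting a principal submatrix of $L^m$ with spectrum in $[Z^{-1},2^m]$. The polynomial approximation argument of Demko, Moss, and Smith \cite{dms84} therefore gives a rate of order $Z^{-1/2}$. This is the best bound we know of that applies to all graphs. Their estimate is attained by some positive definite band matrices, so an improvement has to use the structure of the Laplacian.

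Our main result, Theorem \ref{thm:decay}, is such an improvement. For every integer $m\geq 2$, every finite connected weighted graph, and every nonempty proper set of nodes, the Lagrange function centered at $v_0$ satisfies
\begin{equation}\label{eq:new_rate}
\abs{\chi(v,v_0)}\leq C_mZ^{1/2}\exp\left(-c_mZ^{-\gamma_m}d(v,v_0)\right),
\qquad
\gamma_m:=\frac{m^2-m+1}{2m^2}<\frac12 ,
\end{equation}
where $d$ counts edges. No local zeros lemma and no bounds on degrees or weights are required. For $m=2$, the rate \eqref{eq:old_rate}, which is of order $1/(C_0h)$, is replaced by a multiple of $C_0^{-3/8}$.

We also prove that $\gamma_m$ is the correct exponent for every $m\geq2$ (Theorem \ref{thm:sharp}). This marks a difference from continuous domains. There, the zeros lemma holds with a constant of order $h^{2m}$, and polyharmonic Lagrange functions decay at a rate of order $1/h$ \cite{matveev92,hnw12}, which suggests the exponent $1/(2m)$. We construct unweighted graphs of maximum degree three on which $Z$ is of order $h^{2m^2}$, but no rate larger than a multiple of $h^{-(m^2-m+1)}$ holds uniformly in the size of the graph.

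The upper bound begins with conjugation by an exponential weight, a method due to Combes and Thomas \cite{ct73}; see \cite{kp21} for related estimates for Schr\"odinger operators on graphs. The obstacle at higher order is that the distance function of a graph is not smooth, so multiplication by the weight can add a large amount of energy. A similar difficulty with clamping functions in rough media was pointed out in \cite{ozb12}. We remove the excess energy with a correction that vanishes at the nodes. The estimate that makes this possible, Lemma \ref{lem:mixed}, is the main new step. Its proof borrows the truncation and level set technique that Boccardo and Gallou\"et \cite{bg89} used for elliptic equations with measure data.

After fixing notation, we collect facts about splines and weights in Section \ref{sec:splines}. The decay theorem is proved in Section \ref{sec:lagrange} and applied to local Lagrange functions in Section \ref{sec:local}. Section \ref{sec:examples} contains the extremal examples, and Section \ref{sec:discussion} discusses the scope of the results. An appendix relates $Z$ to the fill distance.

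\subsection{Setting}

Throughout, $\mathcal{G}$ is a finite connected graph with vertex set $\V$ and symmetric weight function $w:\V\times\V\to\mathbb{R}_{\geq0}$. The set $\Ed$ consists of the ordered pairs $(x,y)$ with $w(x,y)>0$. We put $\nu(x)=\sum_y w(x,y)$. With $A=(w(x,y))$ and $D=\operatorname{diag}(\nu)$, the normalized Laplacian is $L=D^{-1/2}(D-A)D^{-1/2}$. Its spectrum lies in $[0,2]$, and its kernel is spanned by $\nu^{1/2}$.

The least number of edges in a path from $x$ to $y$ is $d(x,y)$. If $\rho$ is another metric on $\V$, bounded by $\rho_{\max}$ on edges, then $d\geq\rho/\rho_{\max}$. Thus decay in $d$ implies decay in $\rho$.

The \emph{nodes} form a nonempty proper subset $\Vt\subset\V$, and $\U=\V\setminus\Vt$. The fill distance is $h=\max_x d(x,\Vt)$. The indicator function of a vertex $v$ is $e_v$.

The integer $m\geq2$ is fixed. The letter $C$ denotes a positive constant that depends only on $m$ and may change from line to line.

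\subsection{Background: The zeros constant}

As in \cite{wnw20}, smoothness is measured by $\abs{f}_{H_2^m}=\norm{L^{m/2}f}_{\ell_2}$, where $\ell_2$ refers to counting measure on $\V$.

\begin{definition}
The \emph{zeros constant} of $\Vt$ is the smallest number $Z$ such that
\begin{equation}\label{eq:Z}
\norm{f}_{\ell_2}^2\leq Z\abs{f}_{H_2^m}^2
\qquad\text{whenever } f=0 \text{ on } \Vt .
\end{equation}
\end{definition}

It is finite because $\nu^{1/2}$ has no zeros. H\"older's inequality, applied to the eigenvector expansion of $f$, gives
\begin{equation}\label{eq:holder}
\abs{f}_{H_2^1}\leq\norm{f}_{\ell_2}^{1-1/m}\abs{f}_{H_2^m}^{1/m}.
\end{equation}
Let $\lambda$ be the Dirichlet eigenvalue, that is, the least eigenvalue of the principal submatrix of $L$ indexed by $\U$. From $\norm{L}\leq2$ and \eqref{eq:holder},
\begin{equation}\label{eq:Z_bounds}
2^{-m}\leq Z\leq\lambda^{-m}.
\end{equation}

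\section{Splines and weighted semi-norms}
\label{sec:splines}

\subsection{Variational characterization}

By \eqref{eq:Z}, the principal submatrix of $L^m$ indexed by $\U$ is invertible. Hence, for each $f:\V\to\mathbb{R}$, there is exactly one function $\I f$ with
\begin{equation}\label{eq:spline}
\I f=f \ \text{ on } \Vt,
\qquad
L^m\I f=0\ \text{ on }\U .
\end{equation}
Since $f-\I f$ and $L^m\I f$ have disjoint supports,
\begin{equation}\label{eq:pythagoras}
\abs{f}_{H_2^m}^2=\abs{\I f}_{H_2^m}^2+\abs{f-\I f}_{H_2^m}^2 ,
\end{equation}
so $\I f$ is the interpolant of least semi-norm. If $\beta=L^m\I f$ and $L^\dagger$ is the pseudo-inverse of $L$, then $\I f$ equals $\sum_{v\in\Vt}\beta_v(L^\dagger)^me_v$ plus a multiple of $\nu^{1/2}$. Thus $\I f$ is the polyharmonic spline interpolant of \cite{wnw20}, and $\beta$ is its vector of coefficients.

\begin{definition}
The \emph{Lagrange function} centered at $v_0\in\Vt$ is $\chi(\cdot,v_0)=\I e_{v_0}$.
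\end{definition}

\subsection{Exponential weights}

The proofs are simpler in the random walk normalization. Inner products and norms \emph{without a subscript} are defined, for functions on $\V$ and on $\Ed$ respectively, by
\[
\ip{f}{g}=\sum_x\nu(x)f(x)g(x),
\qquad
\ip{F}{G}=\frac12\sum_{(x,y)\in\Ed}w(x,y)F(x,y)G(x,y).
\]
In sums over edges we often omit the argument $(x,y)$. Put
\[
\nabla f(x,y)=f(y)-f(x),
\qquad
\Delta f(x)=f(x)-\frac{1}{\nu(x)}\sum_yw(x,y)f(y).
\]
Then $\Delta=\nabla^*\nabla=D^{-1/2}LD^{1/2}$ and $\norm{\nabla}\leq\sqrt2$. The map $f\mapsto D^{-1/2}f$ is an isometry from $\ell_2$ onto the weighted space, and it preserves supports. We write $\mathcal{H}_0$ for the subspace of functions that vanish on $\Vt$, and $P$ for the orthogonal projection onto it, which is multiplication by the indicator of $\U$.

Let $k=\lfloor m/2\rfloor$, and define
\[
E=\begin{cases}\Delta^{k-1},& m=2k,\\ \nabla\Delta^{k-1},& m=2k+1,\end{cases}
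\qquad\qquad
Q=E\Delta .
\]
These operators map into a space $\mathcal{Y}$, consisting of the functions on $\V$ if $m$ is even and of those on $\Ed$ if $m$ is odd. We have $Q^*Q=\Delta^m$. For $f\in\mathcal{H}_0$, inequalities \eqref{eq:Z} and \eqref{eq:holder} become
\begin{equation}\label{eq:Z_walk}
\norm{f}\leq Z^{1/2}\norm{Qf},
\qquad
\norm{\nabla f}\leq\norm{f}^{1-1/m}\norm{Qf}^{1/m}.
\end{equation}

A function $\phi:\V\to\mathbb{R}$ is \emph{$a$-Lipschitz} if $\abs{\nabla\phi}\leq a$ on $\Ed$. We extend it to edges by $\phi(x,y)=(\phi(x)+\phi(y))/2$. For an operator $X$, we set $X_\phi=e^{\phi}Xe^{-\phi}$.

\begin{definition}
The weighted semi-norm of $f:\V\to\mathbb{R}$ is $\abs{f}_{m,\phi}=\norm{e^{\phi}QD^{-1/2}f}$.
\end{definition}

For $\phi=0$ this is $\abs{f}_{H_2^m}$, and for even $m$ it is $\norm{e^\phi L^{m/2}f}_{\ell_2}$. The next lemma isolates the principal part of $Q_\phi-Q$, which is controlled by
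\[
J(f,u):=\sum_{(x,y)\in\Ed}w(x,y)\abs{f(x)}\abs{u(y)-u(x)} .
\]

\begin{lemma}\label{lem:commutator}
Let $\phi$ be $a$-Lipschitz with $a\leq1$. Then $\norm{Q_\phi-Q}\leq Ca$. Moreover, for $f:\V\to\mathbb{R}$ and $g\in\mathcal{Y}$ with $\norm{g}\leq1$,
\[
\abs{\ip{g}{(Q_\phi-Q)f}}\leq Ca\bigl(\norm{\nabla f}+a\norm{f}+J(f,E^*g)\bigr).
\]
\end{lemma}

\begin{proof}
Since $e^a-1\leq2a$ and $e^{a/2}-1\leq a$,
\begin{align*}
\abs{(\Delta_\phi-\Delta)f(x)}&\leq\frac{2a}{\nu(x)}\sum_yw(x,y)\abs{f(y)},\\
\abs{(\nabla_\phi-\nabla)f(x,y)}&\leq a\left(\abs{f(x)}+\abs{f(y)}\right).
\end{align*}
Both differences therefore have norm at most $2a$. Conjugation respects products, so $E_\phi-E$ and $Q_\phi-Q$ have norm at most $Ca$. Next, write
\[
Q_\phi-Q=(E_\phi-E)\Delta+(E_\phi-E)(\Delta_\phi-\Delta)+E(\Delta_\phi-\Delta).
\]
The first two terms contribute at most $Ca\norm{\nabla f}+Ca^2\norm{f}$. For the third, let $u=E^*g$, so that $\norm{u}\leq C$, and let $\sigma(x,y)=\phi(x)-\phi(y)$. As $\sigma$ is antisymmetric,
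\begin{align*}
\ip{u}{(\Delta-\Delta_\phi)f}
&=\sum_{\Ed}w\,(e^{\sigma}-1)\,u(x)f(y)\\
&=\sum_{\Ed}w\,(\cosh\sigma-1)\,u(x)f(y)
+\frac12\sum_{\Ed}w\sinh\sigma\,\bigl(u(x)f(y)-u(y)f(x)\bigr).
\end{align*}
The first sum is bounded by $Ca^2\norm{f}$. In the second, the bracket equals $u(x)\nabla f-f(x)\nabla u$, so that sum is bounded by $Ca(\norm{\nabla f}+J(f,u))$.
\end{proof}

\section{Decay of the Lagrange functions}
\label{sec:lagrange}

\subsection{A gradient estimate}

We need to bound $J(f,u)$ when $f$ varies slowly and $u$ is nearly harmonic away from the nodes. In this subsection we assume that, for some $\varepsilon>0$,
\begin{equation}\label{eq:hyp}
\begin{gathered}
f\in\mathcal{H}_0,\qquad f\geq0,\qquad\norm{f}\leq1,\qquad\norm{\nabla f}\leq\varepsilon,\\
u=E^*g,\qquad\norm{g}\leq1,\qquad\norm{P\Delta u}\leq\varepsilon .
\end{gathered}
\end{equation}
Note that $\Delta u$ need not be small at the nodes. We sort the edges by the size of $u$ relative to $f$, using the sets
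\[
\Ed_t=\bigl\{(x,y)\in\Ed:\ \abs{u(x)}\leq tf(x)\ \text{ and }\ \abs{u(y)}\leq tf(x)\bigr\},\qquad t>0 .
\]

\begin{lemma}\label{lem:truncation}
Under \eqref{eq:hyp}, we have $\sum_{\Ed_t}w\abs{\nabla u}^2\leq Ct\varepsilon$ for every $t>0$.
\end{lemma}

\begin{proof}
For $b\geq0$, let $T_b(r)=\max\{-b,\min\{r,b\}\}$. This is nondecreasing in $r$ and $1$-Lipschitz in $b$. The function $\psi(x)=T_{tf(x)}(u(x))$ belongs to $\mathcal{H}_0$, and $\norm{\psi}\leq t$. Hence
\[
\sum_{\Ed}w\,\nabla u\,\nabla\psi=2\ip{P\Delta u}{\psi}\leq2t\varepsilon .
\]
Replacing $\psi(y)$ by $T_{tf(x)}(u(y))$ changes it by at most $t\abs{\nabla f(x,y)}$. Therefore
\[
\sum_{\Ed}w\,\bigl(u(y)-u(x)\bigr)\bigl(T_{tf(x)}(u(y))-T_{tf(x)}(u(x))\bigr)
\leq2t\varepsilon+2t\norm{\nabla u}\norm{\nabla f}\leq Ct\varepsilon .
\]
Every term on the left is nonnegative, and on $\Ed_t$ it equals $w\abs{\nabla u}^2$.
\end{proof}

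To show that little of the mass of $f$ lies outside $\Ed_t$, we split $u$ in the manner of real interpolation.

\begin{lemma}\label{lem:splitting}
Under \eqref{eq:hyp}, for every $s>0$ there is a decomposition $u=u_1+u_2$ with
\[
\norm{u_1}\leq Cs^{m/2-1},
\qquad
\sum_{\Ed}w\,f(x)\bigl(\abs{u_2(x)}+\abs{u_2(y)}\bigr)\leq\frac{C\varepsilon}{s}.
\]
\end{lemma}

\begin{proof}
If $s>1$, take $u_2=0$. Suppose $s\leq1$. Let $H$ be the positive definite operator $P\Delta$ on $\mathcal{H}_0$, and let $W=-P\Delta(I-P)$. Then
\begin{equation}\label{eq:block}
P\Delta=HP-W .
\end{equation}
The matrix $W$ has nonnegative entries. So does $I-H$, and hence so does
\[
R:=s(s+H)^{-1}=s\sum_{j\geq0}(1+s)^{-j-1}(I-H)^j .
\]
The operator $R$ is self-adjoint on $\mathcal{H}_0$ and satisfies $RH=s(I-R)$. By the spectral theorem, $\norm{R}\leq1$ and $\norm{R^kH^{\alpha}}\leq s^{\alpha}$ for $0\leq\alpha\leq k$.

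Write $u=\Delta^{k-1}z$, where $z=g$ if $m$ is even and $z=\nabla^*g$ if $m$ is odd. Define
\[
u_1=R^kH^{k-1}Pz,\qquad u_2=u-u_1 .
\]
If $m$ is even, then $\norm{u_1}\leq s^{k-1}$. If $m$ is odd, we use that $\nabla H^{-1/2}$ is an isometry on $\mathcal{H}_0$. Its adjoint $H^{-1/2}P\nabla^*$ is a contraction, so $\norm{u_1}\leq\norm{R^kH^{k-1/2}}\leq s^{k-1/2}$. In both cases $\norm{u_1}\leq s^{m/2-1}$. In particular, $\norm{u_2}\leq C$.

By \eqref{eq:block}, we have $HPu=P\Delta u+Wu$, and by iteration,
\[
Pu=H^{k-1}Pz-\sum_{j=0}^{k-2}H^jW\Delta^{k-2-j}z ,
\]
where the sum is empty if $k=1$. Since $I-R^k=s^{-1}\sum_{i=1}^kR^iH$, it follows that
\begin{align}
Pu_2&=(I-R^k)Pu+R^k\bigl(Pu-H^{k-1}Pz\bigr)\notag\\
&=\frac1s\sum_{i=1}^kR^i\bigl(P\Delta u+Wu\bigr)-\sum_{j=0}^{k-2}s^jR^{k-j}(I-R)^jW\Delta^{k-2-j}z .\label{eq:u2}
\end{align}
After expanding $(I-R)^j$, this is a combination of at most $C$ terms, with coefficients at most $C/s$ in modulus. Each term has the form $R^iP\Delta u$, or $R^iWb$ with $\norm{b}\leq C$.

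For terms of the first form, $\ip{f}{\abs{R^iP\Delta u}}\leq\varepsilon$. For the others, observe that if $\psi\in\mathcal{H}_0$, then
\[
\ip{\psi}{W\abs{b}}=\sum_{x\in\U,\ y\in\Vt}w(x,y)\bigl(\psi(x)-\psi(y)\bigr)\abs{b(y)}\leq\norm{\nabla\psi}\norm{b}.
\]
We take $\psi=R^if$, for which $\norm{\nabla\psi}=\norm{R^iH^{1/2}f}\leq\varepsilon$. Because $R$ and $W$ have nonnegative entries,
\[
\ip{f}{\abs{R^iWb}}\leq\ip{R^if}{W\abs{b}}\leq C\varepsilon .
\]
As $f$ vanishes on $\Vt$, \eqref{eq:u2} now gives $\ip{f}{\abs{u_2}}\leq C\varepsilon/s$. Finally, $f(x)\leq f(y)+\abs{\nabla f(x,y)}$, so
\[
\sum_{\Ed}w\,f(x)\bigl(\abs{u_2(x)}+\abs{u_2(y)}\bigr)
\leq2\ip{f}{\abs{u_2}}+\sqrt2\norm{\nabla f}\norm{u_2}\leq\frac{C\varepsilon}{s}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mixed}
Under \eqref{eq:hyp}, we have $J(f,u)\leq C\varepsilon^{1-1/m}$.
\end{lemma}

\begin{proof}
Split $u$ as in Lemma \ref{lem:splitting}. If $(x,y)\in\Ed\setminus\Ed_t$, then $\abs{u_i(x)}+\abs{u_i(y)}>tf(x)/2$ for $i=1$ or for $i=2$. In either case,
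\[
f(x)^2\leq\frac{4}{t^2}\bigl(\abs{u_1(x)}+\abs{u_1(y)}\bigr)^2+\frac2tf(x)\bigl(\abs{u_2(x)}+\abs{u_2(y)}\bigr).
\]
Put $t_0=\varepsilon^{1-2/m}$ and $p=m/(m-1)$. Summing, and choosing $s=(\varepsilon t)^{1/(m-1)}$, we find
\begin{equation}\label{eq:weak}
\sum_{\Ed\setminus\Ed_t}w\,f(x)^2\leq C\left(\frac{s^{m-2}}{t^2}+\frac{\varepsilon}{st}\right)=2C\left(\frac{t_0}{t}\right)^{p}.
\end{equation}
Let $t_j=2^jt_0$. Every edge with $f(x)>0$ lies in $\Ed_{t_0}$ or in one of the sets $\Ed_{t_{j+1}}\setminus\Ed_{t_j}$, $j\geq0$. We apply the Cauchy--Schwarz inequality on each of these sets. By Lemma \ref{lem:truncation}, \eqref{eq:weak}, and $\norm{f}\leq1$,
\[
J(f,u)\leq C(t_0\varepsilon)^{1/2}+C\sum_{j\geq0}2^{-jp/2}\bigl(2^{j+1}t_0\varepsilon\bigr)^{1/2}.
\]
The series converges because $p>1$, and $(t_0\varepsilon)^{1/2}=\varepsilon^{1-1/m}$.
\end{proof}

\subsection{Decay estimates}

The bound $\norm{Q_\phi-Q}\leq Ca$ shows that $Q_\phi f$ is close to $Qf$, relative to $\norm{Qf}$, for $f\in\mathcal{H}_0$ and $a$ up to a multiple of $Z^{-1/2}$. The following lemma permits a larger $a$, provided that $f$ is corrected first.

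\begin{lemma}\label{lem:corrector}
There is a constant $c_m>0$, depending only on $m$, with the following property. The number $a=c_mZ^{-\gamma_m}$ is at most $1$, and for every $a$-Lipschitz $\phi$ there is a linear map $\Gamma:\mathcal{H}_0\to\mathcal{H}_0$ such that
\begin{equation}\label{eq:corrector}
\norm{Q_\phi\Gamma f-Qf}^2+Z^{-1}\norm{\Gamma f-f}^2\leq\frac1{16}\norm{Qf}^2,
\qquad f\in\mathcal{H}_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta=Z^{-1/(2m)}$, so that $a=c_m\delta^{m-1+1/m}$. By \eqref{eq:Z_bounds}, $\delta\leq\sqrt2$. We require $c_m\leq2^{-m/2}$, which ensures $a\leq\min\{1,\delta\}$.

In $\mathcal{Y}\times\mathcal{H}_0$, consider the subspace
\[
\mathcal{M}=\bigl\{(Q_\phi\psi,\delta^m\psi):\psi\in\mathcal{H}_0\bigr\}.
\]
Define $\Gamma f$ by letting $(Q_\phi\Gamma f,\delta^m\Gamma f)$ be the orthogonal projection of $(Qf,\delta^mf)$ onto $\mathcal{M}$. Then $\Gamma$ is linear, and the left side of \eqref{eq:corrector} is $\eta^2$, where $\eta$ is the distance from $(Qf,\delta^mf)$ to $\mathcal{M}$.

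We may assume that $\eta>0$ and, by scaling, that $\norm{Qf}=\delta^m$. Then \eqref{eq:Z_walk} gives $\norm{f}\leq1$ and $\norm{\nabla f}\leq\delta$. There is a unit vector $(g,g')$ orthogonal to $\mathcal{M}$ with $\eta=\ip{g}{Qf}+\delta^m\ip{g'}{f}$. Orthogonality means that $P(Q_\phi)^*g=-\delta^mg'$. Hence
\[
\eta=\ip{g}{(Q-Q_\phi)f},
\]
and $u=E^*g$ satisfies
\[
\norm{P\Delta u}=\norm{PQ^*g}\leq\delta^m+\norm{Q_\phi-Q}\leq C\delta .
\]
Since $\norm{\nabla\abs{f}}\leq\norm{\nabla f}$, the functions $\abs{f}$ and $u$ satisfy \eqref{eq:hyp} with $\varepsilon=C\delta$. Lemmas \ref{lem:commutator} and \ref{lem:mixed} yield
\[
\eta\leq Ca\bigl(\delta+a+\delta^{1-1/m}\bigr)\leq Ca\,\delta^{1-1/m}=Cc_m\delta^m .
\]
The last constant $C$ does not depend on $c_m$, so we can choose $c_m$ with $Cc_m\leq1/4$.
\end{proof}

From now on, $a$ denotes the number $c_mZ^{-\gamma_m}$ of Lemma \ref{lem:corrector}. The spline interpolant minimizes the unweighted semi-norm, and our main theorem says that it nearly minimizes the weighted ones as well.

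\begin{theorem}\label{thm:decay}
Let $m\geq2$ be an integer, let $\mathcal{G}$ be a finite connected weighted graph, and let $\Vt$ be a nonempty proper subset of $\V$ with zeros constant $Z$. Put
\[
a=c_mZ^{-(m^2-m+1)/(2m^2)} .
\]
For every $a$-Lipschitz $\phi$ and every $f:\V\to\mathbb{R}$,
\begin{equation}\label{eq:weighted}
\abs{\I f}_{m,\phi}\leq5\abs{f}_{m,\phi},
\qquad
\norm{e^\phi(f-\I f)}_{\ell_2}\leq4Z^{1/2}\abs{f}_{m,\phi}.
\end{equation}
In particular, for every $v_0\in\Vt$,
\begin{equation}\label{eq:decay}
\sum_{v\in\V}e^{2a\,d(v,v_0)}\chi(v,v_0)^2\leq CZ .
\end{equation}
The positive constants $c_m$ and $C$ depend only on $m$.
\end{theorem}

\begin{proof}
We use different trial and test functions, as in the inf-sup method \cite{babuska71}. Let $\Gamma_+$ and $\Gamma_-$ be the maps of Lemma \ref{lem:corrector} for $\phi$ and $-\phi$. Put $f_0=D^{-1/2}f$ and $r=D^{-1/2}(f-\I f)$. By \eqref{eq:spline}, $r\in\mathcal{H}_0$ and
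\begin{equation}\label{eq:galerkin}
\ip{Qr}{Q\psi}=\ip{Qf_0}{Q\psi},\qquad\psi\in\mathcal{H}_0 .
\end{equation}
Since $\norm{Q_\phi\Gamma_+\xi}\geq\frac34\norm{Q\xi}$, the map $\Gamma_+$ is injective, and hence onto. Choose $\xi\in\mathcal{H}_0$ with $\Gamma_+\xi=e^\phi r$, and take $\psi=e^\phi\Gamma_-\xi$. The vectors
\[
e^\phi Qr=Q_\phi\Gamma_+\xi
\qquad\text{and}\qquad
e^{-\phi}Q\psi=Q_{-\phi}\Gamma_-\xi
\]
both lie within $\frac14\norm{Q\xi}$ of $Q\xi$. With \eqref{eq:galerkin}, this gives
\[
\frac7{16}\norm{Q\xi}^2\leq\ip{e^\phi Qr}{e^{-\phi}Q\psi}=\ip{e^\phi Qf_0}{e^{-\phi}Q\psi}\leq\frac54\abs{f}_{m,\phi}\norm{Q\xi}.
\]
Thus $\frac54\norm{Q\xi}\leq\frac{25}{7}\abs{f}_{m,\phi}\leq4\abs{f}_{m,\phi}$. By \eqref{eq:corrector} and \eqref{eq:Z_walk},
\[
\norm{e^\phi Qr}\leq\frac54\norm{Q\xi},
\qquad
\norm{e^\phi r}\leq\norm{\xi}+\frac14Z^{1/2}\norm{Q\xi}\leq\frac54Z^{1/2}\norm{Q\xi}.
\]
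These inequalities imply \eqref{eq:weighted}.

Now let $f=e_{v_0}$ and $\phi=a\,d(\cdot,v_0)$. Then $e^\phi f=f$, so $\abs{f}_{m,\phi}\leq\norm{Q_\phi}\leq C$. Hence $\norm{e^\phi\chi(\cdot,v_0)}_{\ell_2}\leq1+CZ^{1/2}$, and \eqref{eq:decay} follows because $Z\geq2^{-m}$.
\end{proof}

Keeping one term of \eqref{eq:decay} gives \eqref{eq:new_rate}. By \eqref{eq:Z_bounds}, the rate is at least $c_m\lambda^{m\gamma_m}$, which is $c_2\lambda^{3/4}$ when $m=2$. Lemma \ref{lem:fill} converts this into a bound in terms of the fill distance and the volume of balls. The coefficients decay at the same rate, with a constant that does not involve $Z$.

\begin{corollary}\label{cor:coefficients}
In the setting of Theorem \ref{thm:decay}, the coefficients $\beta=L^m\chi(\cdot,v_0)$ satisfy
\[
\sum_{v\in\Vt}e^{2a\,d(v,v_0)}\beta_v^2\leq C .
\]
\end{corollary}

\begin{proof}
With $\phi=a\,d(\cdot,v_0)$, we have $e^\phi D^{-1/2}\beta=(Q_{-\phi})^*e^\phi QD^{-1/2}\chi(\cdot,v_0)$. By \eqref{eq:weighted}, the norm of this vector is at most $5\norm{Q_{-\phi}}\abs{e_{v_0}}_{m,\phi}\leq C$.
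\end{proof}

The estimate in \cite{wnw20} carries the factor $\abs{\chi}_{H_2^2}$. This factor cannot be inserted in \eqref{eq:new_rate}, since it vanishes when there is only one node. Under the hypothesis of that paper, it can be recovered away from the center.

\begin{corollary}
Let $m=2$. Let $\rho$ be a metric on $\V$ bounded by $\rho_{\max}$ on edges, and let $h_\rho$ be the fill distance in this metric. Suppose, as in \cite[Assumption 3.2]{wnw20}, that
\[
\norm{f}_{\ell_2(\mathcal{W})}^2\leq C_0\norm{Lf}_{\ell_2(\mathcal{W}')}^2,
\qquad
\mathcal{W}'=\{v:\rho(v,\mathcal{W})\leq2h_\rho\},
\]
for all $\mathcal{W}\subset\V$ and all $f$ that vanish on $\Vt$. If $\rho(v,v_0)\geq r_0:=2h_\rho+4\rho_{\max}$, then
\[
\abs{\chi(v,v_0)}\leq16\,C_0\exp\left(-c_2C_0^{-3/8}\,\frac{\rho(v,v_0)-r_0}{\rho_{\max}}\right)\abs{\chi(\cdot,v_0)}_{H_2^2}.
\]
\end{corollary}

\begin{proof}
Taking $\mathcal{W}=\V$ shows that $1/4\leq Z\leq C_0$. Abbreviate $\chi=\chi(\cdot,v_0)$ and $\rho=\rho(\cdot,v_0)$. Let $f$ equal $\chi$ where $\rho\leq r_0-\rho_{\max}$, and zero elsewhere. Then $\I f=\chi$, and $Lf$ is supported in $\{\rho\leq r_0\}$.

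Let $\mathcal{W}=\{r_0-3\rho_{\max}<\rho\leq r_0-\rho_{\max}\}$. We have $Lf=L\chi$ where $\rho\leq r_0-2\rho_{\max}$, and $Lf=L(1_{\mathcal{W}}\chi)$ elsewhere. Since $Le_{v_0}=0$ on $\mathcal{W}'$, the hypothesis applied to $\chi-e_{v_0}$ gives $\norm{\chi}_{\ell_2(\mathcal{W})}\leq C_0^{1/2}\abs{\chi}_{H_2^2}$. Hence
\[
\norm{Lf}_{\ell_2}\leq\bigl(1+2C_0^{1/2}\bigr)\abs{\chi}_{H_2^2}\leq4C_0^{1/2}\abs{\chi}_{H_2^2}.
\]
Now apply \eqref{eq:weighted} with $\phi=c_2C_0^{-3/8}\max\{\rho-r_0,0\}/\rho_{\max}$, which vanishes on the support of $Lf$.
\end{proof}

\section{Local Lagrange functions}
\label{sec:local}

Fix $v_0\in\Vt$ and $K\geq0$, and let $\Omega\subset\V$ contain every vertex $v$ with $d(v,v_0)\leq K$. There are two natural ways to localize $\chi=\chi(\cdot,v_0)$ to $\Omega$.

\begin{definition}
Let $\bar\chi$ and $\widehat\chi$ be the Lagrange functions centered at $v_0$ for the node sets $\Vt\cap\Omega$ and $\Vt\cup(\V\setminus\Omega)$, respectively.
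\end{definition}

The function $\bar\chi$ is the local Lagrange function of \cite{wnw20}, modeled on the construction for spheres in \cite{fhnww13}. The function $\widehat\chi$ is supported in $\Omega$ and is of the type studied in \cite{fw21}.

\begin{proposition}\label{prop:local}
In the setting of Theorem \ref{thm:decay}, let $Z_0$ be the zeros constant of the set $\{v_0\}$. Then
\[
\norm{\chi-\widehat\chi}_{\ell_2}\leq CZe^{-aK},
\qquad
\norm{\chi-\bar\chi}_{\ell_2}\leq CZ_0e^{-aK}.
\]
\end{proposition}

\begin{proof}
The function $1_\Omega\chi$ satisfies the interpolation conditions of $\widehat\chi$, so its semi-norm is at least that of $\widehat\chi$. Both functions agree with $\chi$ on $\Vt$. By \eqref{eq:pythagoras} and \eqref{eq:decay},
\[
\abs{\widehat\chi-\chi}_{H_2^m}\leq\abs{1_\Omega\chi-\chi}_{H_2^m}\leq2^{m/2}\norm{\chi}_{\ell_2(\V\setminus\Omega)}\leq CZ^{1/2}e^{-aK}.
\]
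The first estimate follows from \eqref{eq:Z}.

The difference $r=\chi-\bar\chi$ vanishes on $\Vt\cap\Omega$, and this set contains the support of $L^m\bar\chi$. With $\beta=L^m\chi$, Corollary \ref{cor:coefficients} gives
\[
Z_0^{-1}\norm{r}_{\ell_2}^2\leq\abs{r}_{H_2^m}^2=\sum_{v\in\Vt\setminus\Omega}\beta_vr(v)\leq Ce^{-aK}\norm{r}_{\ell_2}.\qedhere
\]
\end{proof}

On an unweighted graph, Lemma \ref{lem:fill} gives $Z_0\leq\abs{\V}^{3m}$. There, $\bar\chi$ is within $\varepsilon\in(0,1)$ of $\chi$ as soon as $K\geq CZ^{\gamma_m}\log(\abs{\V}/\varepsilon)$. This is a quantitative form of \cite[Conjecture 4.2]{wnw20}.

\section{Examples with slow decay}
\label{sec:examples}

\subsection{Two families of graphs}

In our examples, the nodes sit at bottlenecks between long, heavy blocks. Let $h\geq4$ be an integer, and let $B$ be the least power of two with $B\geq h^{2m-1}$. We take $h$ large enough that $\log_2B\leq h/2$. Let $N\geq2$ be even.

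\begin{example}
The weighted cycle $\mathcal{C}_{h,N}$ has vertex set $\mathbb{Z}/2hN\mathbb{Z}$, and its nodes are the multiples of $2h$. The edge from $x$ to $x+1$ has weight $w_x$, where the sequence $(w_x)$ has period $2h$ and
\[
w_x=w_{2h-1-x}=\min\{2^x,B\},\qquad0\leq x<h .
\]
\end{example}

\begin{example}
The unweighted graph $\mathcal{G}_{h,N}$ has $N$ nodes in cyclic order. Between each node and the next, place two complete binary trees with $B$ leaves each. Join one root to the first node and the other root to the second, each by a single edge. Then connect the leaves of one tree to those of the other by $B$ disjoint paths of length $2h-2-2\log_2B$. All degrees in this graph are two or three.
\end{example}

Both graphs have fill distance $h$. The distance to the preceding node defines a map $\Pi$ from $\mathcal{G}_{h,N}$ onto $\mathcal{C}_{h,N}$ that preserves distances to nodes. Exactly $w_x$ edges lie over the edge from $x$ to $x+1$. They are shared equally among the vertices over $x$, and also among those over $x+1$. Consequently,
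\begin{equation}\label{eq:lift}
\Delta(f\circ\Pi)=(\Delta f)\circ\Pi ,
\end{equation}
and all computations can be done on the cycle.

For $n\in\{h,2h\}$, let $H_n$ be the principal submatrix of $\Delta$ on the cycle indexed by $1,\dots,n-1$. Put $r_x=\sum_{l=0}^{x-1}1/w_l$. Direct substitution verifies the formula
\begin{equation}\label{eq:green}
H_n^{-1}f(x)=\sum_{l=1}^{n-1}G_n(x,l)\nu(l)f(l),
\qquad
G_n(x,l)=\frac{r_{\min\{x,l\}}\bigl(r_n-r_{\max\{x,l\}}\bigr)}{r_n}.
\end{equation}
We have $1\leq r_h\leq2+h/B\leq3$ and $r_{2h}=2r_h$. Since $w_0=w_{2h-1}=1$, and at least $h$ of the weights in a period equal $B$,
\begin{equation}\label{eq:mass}
\frac16\leq G_{2h}(x,l)\leq6,
\qquad
h^{2m}\leq M:=\sum_{l=1}^{2h-1}\nu(l)\leq8h^{2m}.
\end{equation}
Let $\omega=e_1/\nu(1)$, and define
\[
p_j=\bigl(H_h^{-j-1}\omega\bigr)(1),
\qquad
q_j=2\bigl(H_{2h}^{-j-1}\omega\bigr)(2h-1),
\qquad j\geq0 .
\]

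\begin{lemma}\label{lem:moments}
We have $p_0=1-1/r_h$ and $q_0=1/r_h$. For $0\leq j\leq m-1$,
\[
0\leq p_j\leq C,
\qquad
C^{-1}M^j\leq q_j\leq CM^j .
\]
\end{lemma}

\begin{proof}
Everything except the upper bound for $p_j$ follows directly from \eqref{eq:green} and \eqref{eq:mass}. For $1\leq x,l<h$,
\[
G_h(x,l)\leq r_h-r_{\max\{x,l\}}\leq2^{1-\max\{x,l\}}+\frac hB,
\qquad
\nu(l)\leq2\min\{2^l,B\}.
\]
Hence $H_h^{-1}\omega(x)\leq2^{1-x}+h/B$, and for $0\leq j\leq m-1$,
\begin{align*}
\sum_{l=1}^{h-1}G_h(x,l)\nu(l)\,l^j2^{-l}&\leq Cx^{j+1}2^{-x}+\frac{2h^{j+2}}{B},\\
\sum_{l=1}^{h-1}G_h(x,l)\nu(l)&\leq h(4+2h).
\end{align*}
By induction on $j$, these inequalities give
\[
H_h^{-j-1}\omega(x)\leq C\left(x^j2^{-x}+\frac{h^{2j+1}}{B}\right),\qquad0\leq j\leq m-1 .
\]
Set $x=1$ and use $B\geq h^{2m-1}$.
\end{proof}

\subsection{Optimality of the exponent}

The next theorem allows an arbitrary constant in front of the exponential, so it limits the rate itself. As in Schoenberg's theory of cardinal splines \cite{schoenberg73}, the limit comes from a complex zero of a symbol.

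\begin{theorem}\label{thm:sharp}
For each integer $m\geq2$, there are constants $h_0$ and $C$ such that the following holds for $h\geq h_0$ and for either of the families $\mathcal{C}_{h,N}$, $\mathcal{G}_{h,N}$ with $N$ even.
\begin{enumerate}[i)]
\item The zeros constant equals $\lambda^{-m}$, does not depend on $N$, and lies between $C^{-1}h^{2m^2}$ and $Ch^{2m^2}$.
\item Suppose that $\sigma>0$ and $C_*<\infty$, which may depend on $h$, satisfy
\[
\abs{\chi(v,v_0)}\leq C_*e^{-\sigma d(v,v_0)}
\]
for all even $N$, all vertices $v$, and all nodes $v_0$. Then $\sigma\leq Ch^{-(m^2-m+1)}$ and $\sigma\leq CZ^{-\gamma_m}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $H_{2h}^{-1}$ has positive entries, and its row sums lie in $[M/6,6M]$. By the Perron--Frobenius theorem, $\lambda^{-1}\in[M/6,6M]$ on the cycle, and the corresponding eigenvector of $H_{2h}$ is positive and unique up to scaling. In particular, it is symmetric about $h$. Its lift is also positive, so $\mathcal{G}_{h,N}$ has the same Dirichlet eigenvalue.

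Place this eigenvector on successive blocks with alternating signs, and extend it by zero to the nodes. At each node, the values at the two neighbors cancel. We obtain an eigenvector of $\Delta$, with eigenvalue $\lambda$, that vanishes at the nodes. Thus $Z\geq\lambda^{-m}$ for both families, and (i) follows from \eqref{eq:Z_bounds} and \eqref{eq:mass}.

We prove (ii) in three steps.

\emph{The symbol.} Let $\theta=2\pi n/N$ with $0<n<N$, and put $t=\cos^2(\theta/2)$. Consider the complex functions on the cycle with $f(x+2h)=e^{i\theta}f(x)$. This space is invariant under $\Delta$ and contains no nonzero constant, so $\Delta$ is invertible on it. Let $g_\theta$ be the element that is $1$ at $0$ and vanishes off the nodes. For small $z$, let $f=(\Delta-z)^{-1}g_\theta$.

On the first block, $f(x)=f(0)\bigl(\kappa(x)+e^{i\theta}\kappa(2h-x)\bigr)$, where $\kappa=(H_{2h}-z)^{-1}\omega$. The function $\kappa(x)-\kappa(2h-x)$ vanishes at $h$, so it equals $(H_h-z)^{-1}\omega$ for $1\leq x<h$. Therefore
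\[
\kappa(1)-\kappa(2h-1)=\sum_{j\geq0}p_jz^j,
\qquad
2\kappa(2h-1)=\sum_{j\geq0}q_jz^j .
\]
The equation at the node $0$ is $(1-z)f(0)-\frac12\bigl(f(1)+f(-1)\bigr)=1$. Since $f(-1)=e^{-i\theta}f(2h-1)$ and $\cos\theta=2t-1$, it reads
\[
\frac1{f(0)}=1-z-\kappa(1)-\kappa(2h-1)\cos\theta=\alpha(t)-\sum_{j\geq1}b_j(t)z^j ,
\]
where
\[
\alpha(t)=\frac{1-t}{r_h},\qquad b_1(t)=1+p_1+tq_1,\qquad b_j(t)=p_j+tq_j\quad(j\geq2).
\]
The coefficient of $z^{m-1}$ in $f$ is $\Delta^{-m}g_\theta$. Hence $\Delta^{-m}g_\theta(0)=F(t)$, where
\begin{equation}\label{eq:symbol}
F(t)=\sum_{l=1}^{m-1}\alpha(t)^{-l-1}
\sum_{\substack{j_1+\dots+j_l=m-1\\ j_1,\dots,j_l\geq1}}b_{j_1}(t)\cdots b_{j_l}(t).
\end{equation}
This rational function does not depend on $N$, and its only finite pole is $t=1$. For $0\leq t<1$, all terms are nonnegative and the term with $l=m-1$ is at least $1$. So $F\geq1$ on $[0,1)$.

\emph{A zero of the symbol.} Let $t=-\Theta M^{1-m}$ with $0<\Theta\leq M$. Then $1/3\leq\alpha(t)\leq2$. By Lemma \ref{lem:moments}, $\abs{b_j(t)}\leq C$ for $1\leq j\leq m-2$, so the terms of \eqref{eq:symbol} with $l\geq2$ are bounded by a constant independent of $\Theta$. The remaining term is $\alpha(t)^{-2}b_{m-1}(t)$, and the same lemma gives
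\[
F(t)\leq C-C^{-1}\Theta .
\]
Fix $\Theta$, depending only on $m$, so that the right side is negative. Then take $h_0$ large enough that the construction applies and $M\geq\Theta$. Since $F(0)\geq1$, there is a zero $t_*\in(-\Theta M^{1-m},0)$. Write
\[
t_*=-\sinh^2(\tau/2)=\cos^2\left(\frac{\pi+i\tau}{2}\right),\qquad\tau>0 .
\]
By \eqref{eq:mass},
\begin{equation}\label{eq:tau}
\tau\leq2\abs{t_*}^{1/2}\leq Ch^{-m(m-1)} .
\end{equation}

\emph{The decay rate.} Put $\Psi(\theta)=1/F(\cos^2(\theta/2))$ for $0<\theta<2\pi$. This function is continuous and bounded. On the cycle, let
\[
\chi_N=\frac1N\Bigl(1+\sum_{\theta}\Psi(\theta)\,\Delta^{-m}g_\theta\Bigr),
\]
where $\theta$ runs through $2\pi n/N$, $0<n<N$. Then $\chi_N$ equals $1$ at $0$ and vanishes at the other nodes, and $\Delta^m\chi_N$ vanishes off the nodes. By \eqref{eq:spline} and \eqref{eq:lift}, the Lagrange function centered at $0$ is $(\nu/2)^{1/2}\chi_N$ on $\mathcal{C}_{h,N}$, and $(\nu/2)^{1/2}(\chi_N\circ\Pi)$ on $\mathcal{G}_{h,N}$. In both graphs $\nu\geq2$, so the hypothesis gives $\abs{\chi_N(x)}\leq C_*e^{-\sigma d(x,0)}$. For $\abs{j}\leq N/2$, it follows that
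\[
\Bigl|\frac1N\sum_\theta\Psi(\theta)e^{ij\theta}\Bigr|=\abs{\Delta^m\chi_N(2hj)}\leq2^me^{m\sigma}C_*e^{-2h\sigma\abs{j}} .
\]
Letting $N\to\infty$ gives the same bound for the Fourier coefficients of $\Psi$. Thus $\Psi$ extends holomorphically to the strip $\abs{\operatorname{Im}\theta}<2h\sigma$. By analytic continuation, $\Psi(\theta)F(\cos^2(\theta/2))=1$ at all points of the strip outside $2\pi\mathbb{Z}$. The second factor vanishes at $\pi+i\tau$, so this point is not in the strip. Hence $\sigma\leq\tau/(2h)$, and (ii) follows from \eqref{eq:tau} and (i).
\end{proof}

\section{Discussion}
\label{sec:discussion}

For each integer $m\geq2$, Theorems \ref{thm:decay} and \ref{thm:sharp} identify $Z^{-\gamma_m}$ as the worst-case decay rate for large $Z$, up to a factor depending on $m$. Since $Z=\lambda^{-m}$ in the examples, the rate $\lambda^{m\gamma_m}$ is likewise optimal in terms of the Dirichlet eigenvalue. The examples also show that bounded degrees and equal weights do not guarantee either of the rates $1/h$ and $Z^{-1/(2m)}$ suggested by the continuous theory.

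Optimality is meant over all graphs, and a particular graph may have faster decay. On an unweighted cycle with equally spaced nodes and $m=2$, for instance, $Z$ is of order $h^4$. Formula \eqref{eq:old_rate}, the bound of \cite{dms84}, and Theorem \ref{thm:decay} then give rates of order $h^{-5}$, $h^{-2}$, and $h^{-3/2}$, whereas cubic splines on the line decay at a rate of order $h^{-1}$. It would be useful to know which geometric conditions on a graph ensure the rate $Z^{-1/(2m)}$. We have not tried to optimize $c_m$, and our arguments do not apply to non-integer powers of $L$, which are not local operators.

\appendix

\section{The zeros constant and the fill distance}

The following estimate is a simple case of the bounds for Dirichlet eigenvalues studied by Lenz, Stollmann, and Stolz \cite{lss16}. Let $w_{\min}$ be the least edge weight, and let
\[
V_h=\max_{v\in\Vt}\ \sum_{d(x,v)\leq h}\nu(x).
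\]

\begin{lemma}\label{lem:fill}
We have $\lambda\geq w_{\min}/(hV_h)$, and hence $Z\leq(hV_h/w_{\min})^m$.
\end{lemma}

\begin{proof}
Join each vertex of $\U$ to one neighbor that is closer to $\Vt$. This partitions $\V$ into trees of depth at most $h$, each rooted at a node. Let $f\in\mathcal{H}_0$, and let $x$ belong to the tree $\mathcal{T}$. The Cauchy--Schwarz inequality along the path from $x$ to the root gives
\[
f(x)^2\leq\frac{h}{w_{\min}}\sum_{\text{edges of }\mathcal{T}}w\abs{\nabla f}^2 ,
\]
where each edge is counted once. Multiplying by $\nu(x)$ and summing over $x$, we obtain $\norm{f}^2\leq(hV_h/w_{\min})\norm{\nabla f}^2$. The bound for $Z$ follows from \eqref{eq:Z_bounds}.
\end{proof}

\end{document}
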